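# No Fixed Power of the Degree Suffices for Learning Networks with Correlated Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network obeying a conservation law links latent injections to observed potentials through $X_t=L^*Y_t$. Recent work proposes that, when the second-order statistics of $X_t$ are known, an incoherent and well-conditioned network with $p$ nodes and degree $d$ can be learned from $O(d^3\log p)$ samples. We show that neither $3$ nor any other fixed exponent is valid. For every $K$, we construct such networks, with all model constants independent of $(n,p,d)$, whose recovery takes more than $d^K\log p$ samples. For i.i.d. injections with sub-Gaussian coordinates, the bound holds for every estimator, even with the spectral density known exactly. For Gaussian stationary injections, it holds for every estimator that reads the spectral density at the Fourier frequencies, as Whittle estimators do. We also show that the optimal exponent is finite for each level of conditioning. The lower bounds come from a new example of an $s$-sparse matrix that anticommutes, up to entries of relative size $s^{-K}$, with a well-conditioned positive definite matrix.

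## 1 Introduction

In power grids, water networks and many other systems, edge flows are driven by differences of node potentials and must balance the injections at the nodes. This gives the equation $X_t=L^*Y_t$, where the support of the Laplacian $L^*$ is the graph of the network. Often only the potentials $Y_t$ can be measured.

Rayas, Cheng, Anguluri, Deka and Dasarathy [1] study this setting when $X_t$ is wide-sense stationary with a known spectral density $f_X$. They allow injections at different nodes to be correlated. For an $\ell_1$-regularized Whittle estimator, they state that order $d^3\log p$ samples suffice when $L^*$ is incoherent and certain row-sum norms are bounded. The first open problem they list is to find minimax lower bounds.

**Sample complexity problem:** *Given $Y_1,\dots,Y_n$ and the spectral density of $X_t$, how large must $n$ be, as a function of $d$ and $p$, before some estimator can recover the graph of $L^*$?*

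The existing rates suggest an answer between $d^2\log p$ and $d^3\log p$, with the conditioning of $f_X$ affecting only the leading constant. We show that the conditioning enters the exponent of $d$.

### 1.1 Main contributions

*1) Lower bounds of every polynomial order:* Suppose the injection covariance and its inverse have absolute row sums at most $\kappa$. For $\kappa=\exp(O(K^4))$, recovery needs more than $d^K\log p$ samples (Theorems 1 and 2). In particular, Theorems 1 and 2 of [1] cannot hold as stated (Remark 1).

*2) An upper bound of the same form:* Order $d^{9\kappa^2}\log p$ samples always suffice. For uncorrelated injections, the exponents $2$ (i.i.d. data) and $3$ (stationary data) are valid (Theorem 3). Correlation between nodes is therefore the source of the difficulty.

*3) A sparse instability of the Lyapunov equation:* The map $\Delta\mapsto\Theta\Delta+\Delta\Theta$ can shrink the largest entry of an $s$-sparse matrix by any power of $s$, although $\Theta\succ0$ and $\Theta^{-1}$ have bounded row sums (Lemma 1).

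### 1.2 Related work

**1.2.1 Networks obeying conservation laws.** The i.i.d. problem is studied in [2], which states the rate $d^2\log p$ for potentials with sub-Gaussian coordinates. The stationary problem is studied in [1]. Neither paper proves a lower bound.

**1.2.2 Graphical models.** Sparse precision matrices can be learned under tail conditions on single coordinates [3, 4]. Information-theoretic lower bounds are known for Gaussian graphical models [5] and linear stochastic differential equations [6]. We know of no earlier lower bound for conservation-law networks with an unbounded exponent.

**1.2.3 Matrix examples and tools.** The closest precedent for Lemma 1 is Tessera's example [7] of a sparse operator that is invertible on $\ell_2$ but not on $\ell_\infty$. Here $\Theta$ must itself be invertible on $\ell_\infty$, and the approximate null vector $\Delta$ must have sparse rows.

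The construction borrows Feynman's clock [8] with the couplings of Peres [9] (see also [10]), small-bias sets [11], and the maximally flat filter [12]. Hiding a difference of moments in a rare event is a standard device for lower bounds; see, for example, [13].

*Notation:* We write $\|A\|_\infty=\max_{ij}|A_{ij}|$, and $\|A\|_2$ for the operator norm. The largest absolute row or column sum of $A$ is $\nu(A)$. This norm is submultiplicative, and
$$\|A\|_\infty\le\|A\|_2\le\nu(A),\qquad \|AXB\|_\infty\le\nu(A)\|X\|_\infty\nu(B).$$
A matrix, or a pattern of positions, is *$s$-sparse* if it has at most $s$ nonzero positions in each row and column. We write $[A,B]=AB-BA$ and $\mathrm i=\sqrt{-1}$. Constants $c,C>0$ are absolute unless they carry a subscript, and may change from line to line.

**Organization of the paper:** Section 2 defines the models. Section 3 states the results and the supporting lemmata. Sections 4 and 5 discuss related problems and open questions. Appendix A contains all proofs.

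## 2 Preliminaries and Problem Setup

### 2.1 Networks

Set $\beta=1/(20d)$. Let $\mathcal N(p,d)$ be the set of symmetric $p\times p$ matrices $L$ such that:

- $\nu(L-I)\le1/10$;
- each row has at most $d$ nonzero off-diagonal entries;
- each of these entries is at most $-\beta$.

Such a matrix is a weighted Laplacian plus a positive diagonal. Weights of order $1/d$ are the scaling under which row sums stay bounded, as in [2].

Every $L\in\mathcal N(p,d)$ satisfies the mutual incoherence condition [A1] of [1] with $\alpha=2/3$. Indeed, $\Gamma=L^{-1}\otimes L^{-1}$ has $\nu(\Gamma-I)\le(10/9)^2-1<1/4$. Hence $\nu(\Gamma_{E^cE}\Gamma_{EE}^{-1})\le1/3$, where $E$ is the support of $L$.

### 2.2 Injections

Let $Y_t=(L^*)^{-1}X_t$ with $L^*\in\mathcal N(p,d)$ and $X_t$ centered. Write
$$\Phi_Y(l)=\mathbb E\,Y_tY_{t-l}^{\mathsf T},\qquad f_Y(\omega)=\frac1{2\pi}\sum_l\Phi_Y(l)e^{-\mathrm il\omega},$$
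so that $f_X=L^*f_YL^*$. We consider two models with a conditioning parameter $\kappa\ge1$.

**[M1] Sub-Gaussian coordinates, known spectrum.** The $X_t$ are i.i.d. with covariance $\Sigma$, and $\nu(\Sigma),\nu(\Sigma^{-1})\le\kappa$. Every coordinate $Z$ of $X_t$, of $Y_t$ and of $\epsilon_t=\Sigma^{-1/2}X_t$ satisfies $\mathbb Ee^{uZ}\le e^{u^2\operatorname{Var}Z}$ for all real $u$. The estimator is given $\Sigma$, and hence all of $f_X$.

**[M2] Gaussian process, spectrum known on the Fourier grid.** The process $X_t$ is Gaussian and stationary. At every frequency, $2\pi f_X(\omega)$ and its inverse have $\nu\le\kappa$. Also $\sum_l|l|\,\|\Phi_Y(l)\|_\infty\le1$. The estimator is given $f_X(2\pi j/n)$ for $j=0,\dots,n-1$.

Model [M1] is a special case of the linear processes with tail condition [B1] in [1], and it meets the distributional assumption of [2, Theorem 1]. Model [M2] supplies more information than the estimator of [1] uses, since that estimator reads one Fourier frequency.

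An estimator *succeeds* if it outputs the graph of $L^*$ from $Y_1,\dots,Y_n$. It may be randomized and computationally unbounded.

## 3 Lower Bounds and Statistical Guarantees

### 3.1 Statement of main results

There is an absolute constant $C_0$ for which the next two theorems hold whenever $K\ge1$ is an integer and
$$\kappa\ge\exp(C_0K^4),\qquad d\ge d_0(K),\qquad p\ge d^{C_0K^2},\qquad n\le d^K\log p. \tag{1}$$

**Theorem 1 (Sub-Gaussian injections).** *Under (1), every estimator succeeds with probability at most $\exp(-p^{1/4}/4)$ on some instance of [M1].*

**Theorem 2 (Gaussian injections).** *Assume (1) and $p\le\exp(d^K)$. There are two instances of [M2], with different graphs and the same value of $\nu(L^*)$, such that:*

*(a) the data $(Y_1,\dots,Y_n)$ have the same law in both;*

*(b) the two spectral densities $f_X$ agree at all Fourier frequencies, and differ entrywise by at most $d^{-5K}$ at every frequency;*

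*(c) in both, $\Phi_Y(l)=0$ unless $l\in\{0,\pm2n\}$. The two values of $\Phi_Y(2n)$ are negatives of each other and have entries of modulus at most $d^{-5K}$.*

*Thus every estimator succeeds with probability at most $1/2$ on one of them.*

**Theorem 3 (Upper bounds).** *In each model, some estimator succeeds with probability at least $1-p^{-2}$ whenever $n\ge C_\kappa d^{9\kappa^2}\log p$. If $f_X(0)$ is diagonal, then $C_\kappa d^2\log p$ samples suffice in [M1], and $C_\kappa d^3\log p$ samples suffice in [M2].*

Let $K^*(\kappa)$ be the infimum of the exponents $K$ for which $O_{\kappa,K}(d^K\log p)$ samples give success probability $2/3$ for all $p$ and $d$. The three theorems give the following.

**Corollary 1.** *In both models, for all large $\kappa$,*
$$c(\log\kappa)^{1/4}\le K^*(\kappa)\le9\kappa^2 .$$

**Remark 1 (Consequences for earlier guarantees).** This remark uses the notation of [1], where $\Theta_X=f_X^{-1}$ and $C_\alpha=1+24/\alpha$. Our instances satisfy its assumptions [A1] and [A2]. Its remaining assumption [A3] reads
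$$\nu(\Gamma)\,\nu(\Gamma^{-1})\le\big(4d\,C_\alpha\,\nu(\Theta_X)\,\|f_Y\|_\infty\big)^{-1}.$$
Replacing $(L^*,X_t)$ by $(\theta L^*,\theta X_t)$ multiplies the right side by $\theta^2$. It does not change the left side, the data, the constants $\alpha$ and $\zeta$, or the ratio $|L^*_{\min}|/\nu'$. So [A3] can be met by a choice of units.

Now apply Theorem 2 with $K=8$, $n=d^8$ and $p$ polynomial in $d$, and take bandwidth $m=d^4$. Both instances have $\Omega_n=0$, the same prescribed $\lambda_n$, and $\delta=O(d^{-2}\sqrt{\log p})=o(\beta)$. Theorem 1 of [1] then asserts exact recovery on both, which is impossible. Our Theorem 1 likewise contradicts the sub-Gaussian case of Theorem 2 of [1].

The proof in [1] applies [A3] with $\nu(\Gamma^{-1})=\nu(L^*)^2$ alone on the left. No model satisfies that version, because
$$1=\|\Theta_XL^*f_YL^*\|_\infty\le\nu(\Theta_X)\,\nu(L^*)^2\,\|f_Y\|_\infty .$$
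The Hessian regularity condition in the arXiv version of [2] is unsatisfiable for the same reason. Theorem 1 shows that, once it is dropped, no estimator attains the stated rate.

**Remark 2 (Scope).** In Theorem 1 the coordinates of $\epsilon_t$ are uncorrelated but dependent, which the stated hypotheses of [1, 2] permit. Neither lower bound covers Gaussian injections when the estimator is given the whole function $f_X$ exactly. The constants are large, so the results concern scaling laws rather than networks of practical size.

### 3.2 Outline of technical analysis for main results

Let $\Theta=\Sigma^{-1}$. Near $L=I$, a change $\Delta$ in the network changes the precision matrix $L\Theta L$ of the potentials by about $\Theta\Delta+\Delta\Theta$. We therefore want a sparse $\Delta$ for which this matrix is entrywise negligible.

It suffices to find a skew-Hermitian $G$ with $[G,\Delta]\approx\sigma\Delta$ and $\nu(G)/\sigma$ bounded. Then $\Theta=e^{\mathrm i\pi G/\sigma}$ is positive definite and $\Theta\Delta\Theta^{-1}\approx-\Delta$. We obtain $\Delta$ as the Laplace transform of a path $F(t)$ with $F'\approx[G,F]$. The path must start negligible, remain sparse, and acquire a large entry.

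A rank-one projection $P$ can be a single entry in the standard basis and negligible in the Hadamard basis. So we add $P$ in the Hadamard basis and then change basis one bit at a time. The obstacle is that $P$ is neither sparse nor negligible along the way.

We overcome this with a rotating matrix $B(t)$ of norm at most $1/q$, where $q$ is a fixed power of the sparsity. At one phase, $B(t)$ is sparse in all intermediate bases. Half a turn later, $B(t)+P$ is. We start from the negligible matrix $B(0)^{\otimes h}$ and insert $P$ into one factor at a time. Only one factor is outside the standard basis at any moment. The cost in sparsity is thus paid once, while the gain $q$ is collected $h$ times.

### 3.3 The construction and supporting lemmata

**Lemma 1 (Sparse approximate anticommutation).** *Let $K\ge1$ and $s\ge s_0(K)$ be integers. There are real symmetric matrices $\Lambda,\Delta$ of order at most $s^{CK^2}$ such that $\nu(\Lambda)\le CK^4$, the matrix $\Delta$ is $s$-sparse with zero diagonal, and*
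$$\|\Delta\|_\infty=1,\qquad\|e^\Lambda\Delta+\Delta e^\Lambda\|_\infty\le s^{-K}.$$

Doubling each node turns this matrix into a pair of Laplacians and makes the linearization in Section 3.2 exact.

**Lemma 2 (Two networks).** *Let $K\ge1$ be an integer and $d\ge d_0(K)$. There are $p_0\le d^{CK^2}$, a covariance $\Sigma$ with $\nu(\log\Sigma)\le CK^4$, and $L^+,L^-\in\mathcal N(p_0,d)$ with different graphs and $\nu(L^+)=\nu(L^-)$, for which the following holds. If $\Sigma_Y^\pm=(L^\pm)^{-1}\Sigma(L^\pm)^{-1}$ and $D=\Sigma_Y^+-\Sigma_Y^-$, then*
$$\|D\|_\infty\le d^{-5K},\qquad\nu(D)\le C_Kd^{-1/2}.$$

Theorem 1 hides $D$ in a rare event, and Theorem 2 hides it at a lag longer than the sample. Theorem 3 follows from a converse to Lemma 2.

**Lemma 3 (Stability).** *Let $L,L'\in\mathcal N(p,d)$, and let $\Sigma\succ0$ be real with $\nu(\Sigma),\nu(\Sigma^{-1})\le\kappa$. Then*
$$\|L-L'\|_\infty\le S\,\|L^{-1}\Sigma L^{-1}-L'^{-1}\Sigma L'^{-1}\|_\infty,\qquad S=2\kappa^2(8d)^{2\kappa^2}.$$
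*If $\Sigma$ is diagonal, one may take $S=2\kappa^3$.*

## 4 Parallels with other structure learning problems

*1) Precision matrix estimation:* In [M1], the matrix $L^*\Sigma^{-1}L^*$ has bounded row sums. It can therefore be estimated entrywise at rate $\sqrt{\log p/n}$ [4]. All of the difficulty in Theorem 1 lies in passing from this matrix to its factor $L^*$.

*2) Lyapunov models:* These models recover a sparse drift $M$ from an equation $M\Sigma+\Sigma M^{\mathsf T}=-Q$ [14]. By Lemma 1, bounded row sums of $\Sigma$ and $\Sigma^{-1}$ do not make this equation entrywise stable up to any fixed power of the sparsity.

*3) Estimated injection statistics:* In Lemma 2, drive $L^-$ with covariance $\Sigma$ and $L^+$ with covariance $L^+\Sigma_Y^-L^+$, using i.i.d. Gaussian injections. The potentials have identical laws, and the two covariances differ entrywise by at most $2d^{-5K}$. Knowing the injection covariance to that accuracy does not identify the graph, even with unlimited data.

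## 5 Conclusion and Future Work

In both models, the minimax sample complexity is polynomial in the degree for each level of conditioning, but its exponent is unbounded. Mutual incoherence does not prevent this.

Two questions remain. The first is the true growth of $K^*(\kappa)$ between $(\log\kappa)^{1/4}$ and $\kappa^2$. The second is which correlation structures, beyond diagonal ones, allow a fixed exponent. We have also made no attempt to make the estimator of Theorem 3 computationally efficient.

## References

[1] A. Rayas, J. Cheng, R. Anguluri, D. Deka, G. Dasarathy, "Learning networks from wide-sense stationary stochastic processes," arXiv:2412.03768.

[2] A. Rayas, R. Anguluri, G. Dasarathy, "Learning the structure of large networked systems obeying conservation laws," *NeurIPS*, 2022; arXiv:2206.07083.

[3] P. Ravikumar, M. J. Wainwright, G. Raskutti, B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.* 5, 2011.

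[4] T. Cai, W. Liu, X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.* 106, 2011.

[5] W. Wang, M. J. Wainwright, K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *ISIT*, 2010.

[6] J. Bento, M. Ibrahimi, A. Montanari, "Information theoretic limits on learning stochastic differential equations," arXiv:1103.1689.

[7] R. Tessera, "The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed," arXiv:0910.3285.

[8] R. P. Feynman, "Quantum mechanical computers," *Found. Phys.* 16, 1986.

[9] A. Peres, "Reversible logic and quantum computers," *Phys. Rev. A* 32, 1985.

[10] M. Christandl, N. Datta, A. Ekert, A. J. Landahl, "Perfect state transfer in quantum spin networks," *Phys. Rev. Lett.* 92, 2004.

[11] J. Naor, M. Naor, "Small-bias probability spaces: efficient constructions and applications," *SIAM J. Comput.* 22, 1993.

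[12] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory* 18, 1971.

[13] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.* 44, 2016.

[14] P. Dettling, M. Drton, M. Kolar, "On the Lasso for graphical continuous Lyapunov models," arXiv:2208.13572.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## A Proofs of all technical results

### A.1 One tensor factor

Fix an integer $h\ge1$. Let $b$ be an integer that is sufficiently large in terms of $h$, and put
$$k=hb,\qquad\ell=hk,\qquad q=2^k,\qquad\text{so that }2^\ell=q^h.$$
For large $b$, any fixed polynomial in $\ell$ with coefficients depending on $h$ is smaller than $q$.

Let $\Xi$ be the set of polynomials in $\mathbb F_2[x]$ of degree less than $\ell$. We identify them with their coefficient strings $(\xi_0,\dots,\xi_{\ell-1})$, so that $\mathbb C^\Xi=(\mathbb C^2)^{\otimes\ell}$. Let $P=e_0e_0^{\mathsf T}$ be the projection onto the zero polynomial.

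Let $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and for $0\le a\le\ell$ let $H_a=H^{\otimes a}\otimes I_2^{\otimes(\ell-a)}$. Each $H_a$ is symmetric and orthogonal. The product $H_aH_{a'}$ is $2^{|a-a'|}$-sparse, and
$$\nu(H_aH_{a'})=2^{|a-a'|/2},\qquad\|H_aPH_{a'}\|_\infty=2^{-(a+a')/2}. \tag{2}$$

Define
$$\varphi(t)=\Pr\big[\mathrm{Bin}(\ell,\sin^2(t/2))>\ell/2\big]=\sum_{|m|\le\ell}\varphi_me^{\mathrm imt}.$$
The expansion holds because $\varphi$ is a polynomial of degree at most $\ell$ in $\cos t$. The coefficients are real with $|\varphi_m|\le1$, and $\varphi$ increases from $0$ to $1$ on $[0,\pi]$.

For $u\le1/2$, we have $\Pr[\mathrm{Bin}(\ell,u)\ge\ell/2]\le2^\ell(u(1-u))^{\ell/2}$. At $u=\sin^2(t/2)$ or $u=\cos^2(t/2)$, the right side equals $|\sin t|^\ell$. Hence
$$\varphi(t)\le2^{-\ell}\ \text{ if }|t|\le\tfrac12,\qquad1-\varphi(t)\le2^{-\ell}\ \text{ if }|t-\pi|\le\tfrac12. \tag{3}$$

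**Lemma A.1.** *There are a real diagonal matrix $N$ and a matrix $B$ such that, with $B(t)=e^{\mathrm itN}Be^{-\mathrm itN}$:*

*(i) $\nu(H_aNH_a)\le(h+1)\ell$ for every $a$;*

*(ii) $B(t)P=PB(t)=0$ and $\|B(t)\|_2\le1/q$;*

*(iii) for every $a$, the matrix $H_a(B(t)+\varphi(t)P)H_a$ is supported on a $q^{10}$-sparse pattern that does not depend on $t$;*

*(iv) all the matrices $B(t)+\gamma P$, with $t,\gamma\in\mathbb R$, are supported on one $(2\ell+1)$-sparse pattern.*

*Proof.* For $y\in\mathbb F_2^\ell$, let $\chi_y$ be the diagonal matrix with entries $(-1)^{y\cdot\xi}$. Since $H\operatorname{diag}(1,-1)H$ is the bit flip, $H_a\chi_yH_a$ is a signed permutation matrix.

*The matrix $N$.* Let $Q_g$ be the diagonal projection onto the multiples of $g$ in $\Xi$. These multiples form a subspace, so $Q_g$ is the average of $\chi_y$ over its annihilator. Thus $\nu(H_aQ_gH_a)\le1$. Set
$$N=\sum_{j=1}^{\ell}Q_{x^j}+k\sum_{j=1}^{h^2}Q_{(1+x)^{bj}}.$$
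Then (i) holds, because $\ell+kh^2=(h+1)\ell$.

For $\xi\ne0$, let $v_x(\xi)$ and $v_{1+x}(\xi)$ be the multiplicities of the factors $x$ and $1+x$ in $\xi$. Both are less than $\ell=bh^2$, so
$$N_{\xi\xi}=v_x(\xi)+k\lfloor v_{1+x}(\xi)/b\rfloor .$$

*Multiplication operators.* For $0\le m\le\ell$, write $m=m_0+km_1$ with $0\le m_0<k$ and $0\le m_1\le h$. The polynomial $g_m=x^{m_0}(1+x)^{bm_1}$ has degree at most $2k$. Define $A_me_\xi=e_{g_m\xi}$ if $g_m\xi\in\Xi$, and $A_me_\xi=0$ otherwise. Put $A_{-m}=A_m^{\mathsf T}$.

Each $A_m$ is a $1$-sparse matrix of zeros and ones, with $A_mP=PA_m=P$. Multiplying a nonzero $\xi$ by $g_m$ raises $N_{\xi\xi}$ by exactly $m$. Therefore
$$e^{\mathrm itN}(A_m-P)e^{-\mathrm itN}=e^{\mathrm imt}(A_m-P)\qquad(|m|\le\ell), \tag{4}$$
where negative $m$ follows by taking adjoints.

We claim that $H_aA_mH_a$ is $q^6$-sparse. For $m\ge0$, the matrix $A_m$ is a product of at most $2k$ truncated multiplications by $x$ or by $1+x$. Each of these first projects onto $\{\xi_{\ell-1}=0\}$. It then applies one gate to each pair of bits $(i-1,i)$, in the order $i=\ell-1,\dots,1$. The gate is a swap for $x$, and is $\xi_i\leftarrow\xi_i+\xi_{i-1}$ for $1+x$.

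Conjugation by $H\otimes H$ fixes the swap and reverses the direction of the addition. So after conjugation by $H_a$, every gate is still a permutation, except for at most one that straddles the end of the first $a$ bits. That gate is $4$-sparse, and the conjugated projection is $2$-sparse. The whole product is $8^{2k}=q^6$-sparse, as claimed.

*The matrix $B$.* Let $T$ be the average of $\chi_y$ over $q^3$ independent uniform choices of $y$. Then $TP=P$, and $H_aTH_a$ is $q^3$-sparse. By Hoeffding's inequality and a union bound,
$$\max_{\xi\ne0}|T_{\xi\xi}|\le\frac1{(2\ell+1)q}$$
fails with probability at most $2^{\ell+1}\exp\big(-q/(2(2\ell+1)^2)\big)<1$. Fix a $T$ for which it holds, and set
$$B=T\sum_{|m|\le\ell}\varphi_m(A_m-P).$$
Since $A_m-P=(I-P)A_m(I-P)$ and $N$ commutes with $P$, property (ii) follows. By (4),
$$B(t)+\varphi(t)P=T\sum_{|m|\le\ell}\varphi_me^{\mathrm imt}A_m .$$
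This gives (iii), because $q^3(2\ell+1)q^6\le q^{10}$. It also gives (iv), because $T$ and $P$ are diagonal and $A_0=I$. ∎

### A.2 The clock

Set
$$\lambda=8(h+1),\qquad t_*=\frac{\pi\lambda}2=4\pi(h+1),\qquad\eta=\frac1{4h},\qquad R=32h^2\lambda^2\ell .$$
For $0\le r\le R$ and $0\le t\le t_*$, define
$$\psi_r(t)=\binom Rr^{1/2}\sin^r(t/\lambda)\cos^{R-r}(t/\lambda),\qquad t_r=\lambda\arcsin\sqrt{r/R}.$$
By the binomial theorem, $\psi(t)$ is a unit vector.

**Lemma A.2.**

*(i) $\psi'=J\psi$, where $J$ is real, antisymmetric and tridiagonal, with $\|J\|_\infty\le R/\lambda$.*

*(ii) If $|t-t_r|\ge\eta$, then $0\le\psi_r(t)\le2^{-\ell}$.*

*(iii) The set $[t_r,t_{r+1}]\cap[1,t_*/2]$ has length at most $1/(4\ell)$.*

*Proof.* Differentiation gives (i), with $J_{r,r-1}=-J_{r-1,r}=\sqrt{r(R-r+1)}/\lambda$.

For (ii), put $\theta=t/\lambda$ and $\theta_r=t_r/\lambda$. If $0<r<R$, the inequality of arithmetic and geometric means gives
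$$\psi_r(t)\le\frac{\psi_r(t)}{\psi_r(t_r)}=\Big(\frac{\sin\theta}{\sin\theta_r}\Big)^r\Big(\frac{\cos\theta}{\cos\theta_r}\Big)^{R-r}\le\cos^R(\theta-\theta_r).$$
For $r\in\{0,R\}$, the two outer terms are equal. Finally, $\cos^R(\theta-\theta_r)\le\exp(-R\eta^2/(2\lambda^2))=e^{-\ell}$.

For (iii), the function $R\sin^2(t/\lambda)$ increases by $1$ on $[t_r,t_{r+1}]$. On $[1,t_*/2]$, its derivative is $(R/\lambda)\sin(2t/\lambda)\ge R/\lambda^2\ge4\ell$. ∎

### A.3 Proof of Lemma 1

We work on $\mathbb C^{R+1}\otimes(\mathbb C^\Xi)^{\otimes h}$, and index blocks by pairs $(r,r')$ of clock positions.

**Step 1: The generator.** For $1\le j\le h$, define
$$\mathcal I_j=[2\pi j,2\pi j+\pi],\qquad u_j(t)=\ell\big(1-4\operatorname{dist}(t,\mathcal I_j)\big)_+,\qquad a_{j,r}=\lceil u_j(t_r)\rceil .$$
Let $V_r=\bigotimes_jH_{a_{j,r}}$, and let $V$ be block diagonal with blocks $V_r$. Then $V$ is symmetric and orthogonal.

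The functions $u_j$ are $4\ell$-Lipschitz. Their supports lie in $[1,t_*/2]$ and are more than distance $1$ apart. By Lemma A.2(iii), passing from $r$ to $r+1$ changes at most one $a_{j,r}$, and changes it by at most $1$. So $\nu(V_rV_{r+1})\le\sqrt2$ by (2).

Let $\widetilde N$ be the sum of the $h$ copies of $N$ acting on the separate factors, and put
$$G=V\big(J\otimes I+\mathrm i\,I\otimes\widetilde N\big)V .$$
This matrix is skew-Hermitian and block tridiagonal. By Lemmas A.1(i) and A.2(i),
$$\nu(G)\le2\sqrt2\,R/\lambda+h(h+1)\ell\le Ch^3\ell. \tag{5}$$

**Step 2: The path.** Let $\gamma_j(t)$ equal $0$ to the left of $\mathcal I_j$, $\varphi(t)$ on $\mathcal I_j$, and $1$ to the right. This function is continuous and piecewise smooth. Define
$$F(t)=V\Big(\psi(t)\psi(t)^{\mathsf T}\otimes\bigotimes_{j=1}^h\big(B(t)+\gamma_j(t)P\big)\Big)V .$$
Its $(r,r')$ block is
$$\psi_r(t)\psi_{r'}(t)\bigotimes_{j=1}^hH_{a_{j,r}}\big(B(t)+\gamma_j(t)P\big)H_{a_{j,r'}}. \tag{6}$$

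Let $F_j(t)$ be defined in the same way, with $B(t)+\gamma_j(t)P$ replaced by $P$ in factor $j$. We have $(\psi\psi^{\mathsf T})'=[J,\psi\psi^{\mathsf T}]$, $B'(t)=\mathrm i[N,B(t)]$ and $[N,P]=0$. Hence
$$F'=[G,F]+\sum_j\gamma_j'F_j. \tag{7}$$

Call the block $(r,r')$ *near* at time $t$ if $t_r$ and $t_{r'}$ are both within $\eta$ of $t$. By Lemma A.1(ii), each tensor factor in (6) has operator norm at most $1$. So, by Lemma A.2(ii), blocks of $F(t)$ or $F_j(t)$ that are not near have entries of modulus at most $2^{-\ell}$.

If $t\in\mathcal I_j$ and $(r,r')$ is near, then $a_{j,r},a_{j,r'}\ge\ell(1-4\eta)=\ell-k$. Thus (2) gives
$$\|F_j(t)\|_\infty\le q\,2^{-\ell}\qquad(t\in\mathcal I_j). \tag{8}$$

**Step 3: An approximate eigenvector.** Put
$$\sigma=\frac{\ell\log2}{t_*},\qquad Z=\int_0^{t_*}e^{-\sigma t}F(t)\,dt .$$
Integrating (7) by parts against $e^{-\sigma t}$ yields
$$[G,Z]-\sigma Z=2^{-\ell}F(t_*)-F(0)-\sum_j\int_{\mathcal I_j}e^{-\sigma t}\varphi'(t)F_j(t)\,dt .$$
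Here $\|F(t_*)\|_2\le1$, $\|F(0)\|_2\le q^{-h}=2^{-\ell}$ and $\int_{\mathcal I_j}|\varphi'|=1$. With (8), this gives
$$\|[G,Z]-\sigma Z\|_\infty\le(2+hq)\,2^{-\ell}. \tag{9}$$

**Step 4: Sparsity.** Call $j$ *active* for $(r,r')$ if $a_{j,r}+a_{j,r'}>0$. Suppose that $(r,r')$ is near at time $t$ and $j$ is active. Then $\operatorname{dist}(t,\mathcal I_j)\le\frac14+\eta\le\frac12$. Consequently no other index is active, and $|\gamma_j(t)-\varphi(t)|\le2^{-\ell}$ by (3). Also $|a_{j,r}-a_{j,r'}|\le8\ell\eta=2k$.

Modify $F(t)$ as follows. Set the blocks that are not near to zero. In each near block, replace $\gamma_j(t)$ by $\varphi(t)$ for the active $j$, if there is one. No entry changes by more than $2^{-\ell}$.

The active factor now has the form
$$H_a\big(B(t)+\varphi(t)P\big)H_a\cdot H_aH_{a'},\qquad|a-a'|\le2k .$$
By Lemma A.1(iii), it is supported on a $q^{12}$-sparse pattern. Each other factor is supported on the pattern of Lemma A.1(iv). These patterns depend on $(r,r')$ but not on $t$.

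Integrating the modified path against $e^{-\sigma t}$ therefore gives a matrix $Z_0$ whose sparsity is at most $(R+1)(2\ell+1)^hq^{12}\le q^{13}/2$, and which satisfies
$$\|Z-Z_0\|_\infty\le t_*2^{-\ell}. \tag{10}$$

**Step 5: A large entry.** Let $\mathcal R=\{r:t_r\ge t_*/2-2\}$. Since $t_*/2-2>2\pi h+\pi+\frac14$, we have $V_r=I$ for $r\in\mathcal R$. For these $r$, the diagonal entry of $F(t)$ at $(r,0,\dots,0)$ is $\psi_r(t)^2\prod_j\gamma_j(t)$, which is nonnegative for all $t$.

For $t\in[t_*/2-1,t_*/2]$, every $\gamma_j(t)$ equals $1$ and $e^{-\sigma t}\ge2^{-\ell/2}$. On the same interval, Lemma A.2(ii) gives $\sum_{r\in\mathcal R}\psi_r(t)^2\ge1-(R+1)4^{-\ell}\ge\frac12$.

The corresponding diagonal entries of $Z$ thus sum to at least $2^{-\ell/2}/2$. By (10), for large $b$,
$$\|Z_0\|_\infty\ge\frac{2^{-\ell/2}}{4(R+1)}. \tag{11}$$

**Step 6: Exponentiation.** The matrix $\Lambda_0=\mathrm i\pi G/\sigma$ is Hermitian, and $\nu(\Lambda_0)\le Ch^4$ by (5). The linear map $\mathcal A(X)=[G,X]/\sigma-X$ has norm at most $C_h$ with respect to $\|\cdot\|_\infty$. Moreover,
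$$e^{\Lambda_0}Ze^{-\Lambda_0}=e^{\mathrm i\pi(\mathcal A+1)}Z=-e^{\mathrm i\pi\mathcal A}Z .$$
Expanding the last exponential gives $\|e^{\Lambda_0}Ze^{-\Lambda_0}+Z\|_\infty\le C_h\|\mathcal A(Z)\|_\infty$. Multiply on the right by $e^{\Lambda_0}$, and apply (9), (10) and (11):
$$\|e^{\Lambda_0}Z_0+Z_0e^{\Lambda_0}\|_\infty\le C_h\,q\,2^{-\ell}\le C_hR\,q^{1-h/2}\|Z_0\|_\infty. \tag{12}$$

**Step 7: Real symmetric form.** The map
$$X\mapsto\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\\operatorname{Im}X&\operatorname{Re}X\end{pmatrix}$$
preserves sums, products and adjoints. It at most doubles sparsity, and it changes $\nu$ and $\|\cdot\|_\infty$ by factors of at most $\sqrt2$. Let $\Lambda_1,Z_1$ be the images of $\Lambda_0,Z_0$, and set
$$\Lambda=\begin{pmatrix}\Lambda_1&0\\0&\Lambda_1\end{pmatrix},\qquad\Delta=\frac1{\|Z_1\|_\infty}\begin{pmatrix}0&Z_1\\Z_1^{\mathsf T}&0\end{pmatrix}.$$
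These matrices are real and symmetric, of order $4(R+1)q^{h^2}\le q^{h^2+1}$, and $\nu(\Lambda)\le Ch^4$. The matrix $\Delta$ is $q^{13}$-sparse, has zero diagonal, and has $\|\Delta\|_\infty=1$. By (12), for large $b$,
$$\|e^\Lambda\Delta+\Delta e^\Lambda\|_\infty\le q^{2-h/2}.$$

Finally, take $h=28K+4$, and let $b$ be the largest integer with $q^{13}\le s$. For large $s$ we have $s<2^{13h}q^{13}\le q^{14}$. Hence $q^{2-h/2}=q^{-14K}\le s^{-K}$. ∎

### A.4 Proof of Lemma 2

Apply Lemma 1 with exponent $10K$ and $s=\lfloor\sqrt d\rfloor$. Define a symmetric matrix $W$ by
$$W_{ij}=\begin{cases}0&\text{if }\Delta_{ij}=0,\\1&\text{if }|\Delta_{ij}|=1,\\2&\text{otherwise.}\end{cases}$$
With $U_0=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $U_1=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, set
$$L^\pm=I-\beta\,W\otimes U_0\pm\beta\,\Delta\otimes U_1,\qquad\Sigma=e^{-\Lambda}\otimes I_2 .$$

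Every nonzero off-diagonal entry of $L^\pm$ lies in $[-3\beta,-\beta]$, and each row has at most $2s\le d$ of them. For either sign, the off-diagonal absolute row sums are $2\beta\sum_jW_{ij}\le4\beta s\le1/10$. So $L^\pm\in\mathcal N(p_0,d)$ and $\nu(L^+)=\nu(L^-)$.

Take $(i,j)$ with $|\Delta_{ij}|=1$. Each entry of the corresponding $2\times2$ block is $0$ in one network and $-2\beta$ in the other. The graphs therefore differ.

Since $U_0U_1=U_1U_0=0$,
$$L^+\Sigma^{-1}L^+-L^-\Sigma^{-1}L^-=2\beta\,(e^\Lambda\Delta+\Delta e^\Lambda)\otimes U_1=:\delta .$$
Now $D=-\Sigma_Y^+\delta\,\Sigma_Y^-$ and $\nu(\Sigma_Y^\pm)\le C_K$. For large $d$, it follows that
$$\|D\|_\infty\le C_K\beta s^{-10K}\le d^{-5K},\qquad\nu(D)\le C_K\beta s\le C_Kd^{-1/2}.\qquad∎$$

### A.5 Proof of Theorem 1

Take the matrices of Lemma 2, and let $D=D_+-D_-$ be the decomposition into positive and negative spectral parts. Then
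$$(D_\pm)_{ii}\le\|De_i\|_2\le\sqrt{\nu(D)\|D\|_\infty}\le d^{-5K/2}.$$
Since $D_\pm\succeq0$, we get $\|D_\pm\|_\infty\le d^{-5K/2}$.

Put $\Sigma_0=\Sigma_Y^+-D_+=\Sigma_Y^--D_-$. This matrix is positive definite for large $d$, because $\Sigma_Y^\pm\succeq c_KI$ and $\|D\|_2\to0$. With $\rho=d^{-K}/8$, give the potentials of the network $L^\pm$ the law
$$\mathbb P^\pm=(1-\rho)\,\mathsf N(0,\Sigma_0)+\rho\,\mathsf N(0,\Sigma_0+D_\pm/\rho).$$
This law has covariance $\Sigma_Y^\pm$. So $X=L^\pm Y$ has covariance exactly $\Sigma$ for both signs.

*The tail condition.* Each coordinate $Z$ of $Y$, $X$ or $\Sigma^{-1/2}X$ has the form $w^{\mathsf T}Y$, with $\|w\|_1\le C_K$ and $\operatorname{Var}Z\ge c_K$. In either mixture component, $Z$ is a centered Gaussian. For large $d$, its variance there is at most
$$\operatorname{Var}Z+\|w\|_1^2\|D_\pm\|_\infty/\rho\le\operatorname{Var}Z+C_Kd^{-3K/2}\le2\operatorname{Var}Z .$$
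Hence $\mathbb Ee^{uZ}\le e^{u^2\operatorname{Var}Z}$.

*Many copies.* Choose $C_0$ so that $p\ge p_0^2$ and $\kappa\ge2e^{\nu(\log\Sigma)}$. Form $M=\lfloor p/p_0\rfloor\ge\sqrt p/2$ independent blocks. Each block is $(L^+,\mathbb P^+)$ or $(L^-,\mathbb P^-)$ according to an independent fair sign. Make the remaining nodes isolated, with diagonal entry $1$ and independent standard Gaussian injections. All $2^M$ instances lie in [M1]. They share one injection covariance and have distinct graphs.

Reveal to the estimator which mixture component produced each sample in each block. Call a block *quiet* if all $n$ of its samples came from the first component. Blocks are quiet independently, each with probability
$$(1-\rho)^n\ge e^{-2\rho n}\ge p^{-1/4}.$$
Given the data and the revealed labels, the signs of the quiet blocks are still independent and fair. The average success probability is therefore at most
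$$\mathbb E\,2^{-\#\{\text{quiet blocks}\}}\le\big(1-p^{-1/4}/2\big)^M\le\exp(-p^{1/4}/4).\qquad∎$$

### A.6 Proof of Theorem 2

Take the matrices of Lemma 2. Let $Y^\pm$ be centered stationary Gaussian processes with
$$2\pi f_Y^\pm(\omega)=\tfrac12(\Sigma_Y^++\Sigma_Y^-)\pm\tfrac12D\cos(2n\omega).$$
These densities are positive definite for large $d$. The two processes have the same covariance at lag $0$. Their only other nonzero covariances are $\Phi_Y^\pm(2n)=\Phi_Y^\pm(-2n)=\pm D/4$. This proves (a) and (c). Since $n\le d^{2K}$, we also have $\sum_l|l|\,\|\Phi_Y^\pm(l)\|_\infty=n\|D\|_\infty\le1$.

The injections $X^\pm=L^\pm Y^\pm$ satisfy
$$2\pi f_X^\pm(\omega)=\Sigma\mp\tfrac12\big(1-\cos(2n\omega)\big)L^\pm DL^\pm .$$
The last term vanishes at every $\omega=2\pi j/n$, and its entries have modulus at most $1.21\,d^{-5K}$. This proves (b).

The $\nu$-norm of that term tends to $0$ as $d\to\infty$. By a Neumann series, $2\pi f_X^\pm(\omega)$ and its inverse have $\nu\le2e^{\nu(\log\Sigma)}\le\kappa$. Adding isolated nodes as in A.5 gives two instances of [M2] on $p$ nodes. ∎

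### A.7 Proof of Lemma 3

Put $\Theta=\Sigma^{-1}$, $\Delta=L'-L$, $\bar L=(L+L')/2$ and $A=\bar L\Theta$. Then
$$\delta:=L'\Theta L'-L\Theta L=A\Delta+\Delta A^{\mathsf T}.$$
Let $D=L^{-1}\Sigma L^{-1}-L'^{-1}\Sigma L'^{-1}$. Since $\delta=(L'\Theta L')D(L\Theta L)$, we have $\|\delta\|_\infty\le2\kappa^2\|D\|_\infty$. It remains to bound $\Delta$ in terms of $\delta$.

Differentiating $e^{-tA}\Delta e^{-tA^{\mathsf T}}$ gives, for any $u>0$,
$$\Delta=e^{-uA}\Delta e^{-uA^{\mathsf T}}+\int_0^ue^{-tA}\,\delta\,e^{-tA^{\mathsf T}}dt. \tag{13}$$
The matrix $A$ is similar, through $\bar L^{1/2}$, to $\bar L^{1/2}\Theta\bar L^{1/2}\succeq(0.9/\kappa)I$. Hence $\|e^{-uA}\|_2^2\le\frac{11}9e^{-1.8u/\kappa}$. By sparsity, $\|\Delta\|_2\le3d\|\Delta\|_\infty$.

Take $u=\kappa\log(8d)/1.8$. The first term of (13) then has entries of modulus at most $\frac12\|\Delta\|_\infty$. Since $\nu(A)\le1.1\kappa$, the entries of the integral have modulus at most
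$$\frac{e^{2.2\kappa u}}{2.2\kappa}\|\delta\|_\infty\le\tfrac12(8d)^{2\kappa^2}\|\delta\|_\infty .$$
Thus $\|\Delta\|_\infty\le(8d)^{2\kappa^2}\|\delta\|_\infty$, which proves the first claim.

Now let $\Sigma$ be diagonal, and put $X=\bar L^{-1}\Delta\bar L^{-1}$. Then $\bar L^{-1}\delta\bar L^{-1}=A^{\mathsf T}X+XA$. In each row of $A^{\mathsf T}=\Theta\bar L$, the diagonal entry exceeds the absolute sum of the others by at least $0.9/\kappa$. Evaluating at a largest entry of $X$ gives
$$\|A^{\mathsf T}X+XA\|_\infty\ge(1.8/\kappa)\|X\|_\infty .$$
With $\nu(\bar L)\le1.1$ and $\nu(\bar L^{-1})\le10/9$, this yields $\|\Delta\|_\infty\le\kappa\|\delta\|_\infty$. ∎

### A.8 Proof of Theorem 3

In both models the estimator knows the real matrix $\Sigma=2\pi f_X(0)$. Let $\Sigma_Y=2\pi f_Y(0)$, and set $\varepsilon=\beta/(3S)$ with $S$ from Lemma 3. Given an estimate $\widehat\Sigma$ of $\Sigma_Y$, output the first graph, in a fixed order, of a matrix $L\in\mathcal N(p,d)$ with
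$$\|L^{-1}\Sigma L^{-1}-\widehat\Sigma\|_\infty\le\varepsilon .$$
Suppose $\|\widehat\Sigma-\Sigma_Y\|_\infty\le\varepsilon$. Then $L^*$ is feasible, and every feasible $L$ has $\|L-L^*\|_\infty\le2S\varepsilon<\beta$. The output is therefore correct.

To construct $\widehat\Sigma$, we use Bernstein's inequality [15, Theorem 2.8.1]. An average of $m$ independent centered variables with sub-exponential norm at most $v$ exceeds $\varepsilon\le v$ in modulus with probability at most $2\exp(-cm\varepsilon^2/v^2)$.

*Model [M1].* Let $\widehat\Sigma$ be the sample covariance. A product of two coordinates of $Y_t$ has sub-exponential norm at most $C\kappa$. By a union bound, $n\ge C_\kappa\varepsilon^{-2}\log p$ suffices.

*Model [M2].* Cut the sample into $m=\lfloor n/w\rfloor$ consecutive blocks of length $w=\lceil2/\varepsilon\rceil$. Let $U_i$ be the sum of the $Y_t$ in block $i$, divided by $\sqrt w$. Put $\widehat\Sigma=m^{-1}\sum_iU_iU_i^{\mathsf T}$. Then
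$$\mathbb E\widehat\Sigma=\sum_l(1-|l|/w)_+\Phi_Y(l),$$
so the entrywise bias is at most $1/w\le\varepsilon/2$.

For $z=e_j\pm e_{j'}$, the Gaussian vector $(z^{\mathsf T}U_i)_{i\le m}$ has a covariance matrix of operator norm at most $\sup_\omega2\pi z^{\mathsf T}f_Y(\omega)z\le5\kappa$. Diagonalizing it writes $z^{\mathsf T}\widehat\Sigma z$ as an average of $m$ independent $\chi_1^2$ variables with coefficients in $[0,5\kappa]$. By Bernstein's inequality, polarization and a union bound, $m\ge C_\kappa\varepsilon^{-2}\log p$ suffices. This holds once $n\ge C_\kappa\varepsilon^{-3}\log p$.

In general $\varepsilon^{-1}\le C_\kappa d^{3\kappa^2}$, and in the diagonal case $\varepsilon^{-1}\le C_\kappa d$. Substituting these bounds gives all three claims. ∎
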